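# Sparse Hopfield Retrieval Error: Counterexamples and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the retrieval error theorem for the generalized sparse Hopfield model, the main theorem of the STanHop paper (Wu et al., 2023, Theorem 3.1). **The theorem is false as stated, so it has no proof at full strength.** Of its three assertions, the comparison with the dense model fails for every $\alpha>1$, and the exponential bound fails for every $\alpha\in[1,2]$. The third is true and follows from the triangle inequality. We prove a corrected theorem from one elementary observation: increasing $\alpha$ only moves weight from lower scores to higher scores. After one inner product in its exponent is changed, the exponential bound holds for all $\alpha\ge1$ and all queries. For patterns of equal norm $m$ and minimum distance $2R$, the comparison holds up to a factor $2m/R$. This factor has the optimal order, and for arbitrary norms no finite factor works.

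## 1 Introduction

This work seeks a short and complete account of how sparsity affects the one-step retrieval error of modern Hopfield models. Wu et al. (2023) replace the softmax in the dense model of Ramsauer et al. (2021) by $\alpha$-entmax. They assert that, near a stored pattern, this never increases the error, and they deduce two explicit bounds from that comparison.

The comparison overlooks cancellation. The dense model can give weight to wrong patterns on opposite sides of the target, so that their contributions cancel. Sparsity can destroy this balance even while it increases the weight of the target. We therefore compare the weights first and pass to Euclidean errors afterwards.

**Contributions.**

- We refute two of the three assertions, using at most three patterns in at most two dimensions (Proposition 3.1).
- We prove the third assertion unchanged and the other two in corrected form (Theorem 3.3). The proof uses only the formula for $\alpha$-entmax. It needs no sorting, no case distinction at $\alpha=2$, and no earlier result on Hopfield models.
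- We recover linear noise dependence for $\alpha\ge2$ (Corollary 3.4). We also prove the original comparison for equidistant patterns of equal norm (Proposition 3.5).

**Notations.** The memory patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$ are distinct, $M\ge2$, and they form the columns of $\Xi$. Norms are Euclidean, $[t]_+=\max\{t,0\}$, and $e_\nu$ is the $\nu$-th standard basis vector of $\mathbb R^M$. For a fixed target index $\mu\in[M]=\{1,\dots,M\}$, put

$$m=\max_\nu\|\xi_\nu\|,\qquad R=\tfrac12\min_{\lambda\ne\nu}\|\xi_\lambda-\xi_\nu\|,\qquad S_\mu=\{x:\|x-\xi_\mu\|\le R\}.$$

## 2 Background: Sparse Modern Hopfield Models

**Entmax.** For scores $z\in\mathbb R^M$, the probability vector $p=\alpha\text{-EntMax}(z)$ of Peters et al. (2019) is

$$p_\nu=e^{z_\nu-\tau}\quad(\alpha=1),\qquad p_\nu=[(\alpha-1)z_\nu-\tau]_+^{1/(\alpha-1)}\quad(\alpha>1),\tag{2.1}$$

where $\tau$ is the unique number for which $\sum_\nu p_\nu=1$. The cases $\alpha=1$ and $\alpha=2$ are softmax and sparsemax. Adding a constant to all scores leaves $p$ unchanged, and $z_\lambda\ge z_\nu$ implies $p_\lambda\ge p_\nu$.

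Our proofs rest on the following consequence of (2.1), in which the integral is oriented:

$$p_\lambda>0\quad\Longrightarrow\quad z_\lambda-z_\nu\ \ge\ \int_{p_\nu}^{p_\lambda}t^{\alpha-2}\,dt,\quad\text{with equality if also }p_\nu>0.\tag{2.2}$$

For $\alpha=1$ this says $z_\lambda-z_\nu=\ln(p_\lambda/p_\nu)$. For $\alpha>1$, subtract $(\alpha-1)z_\nu-\tau\le p_\nu^{\alpha-1}$ from $(\alpha-1)z_\lambda-\tau=p_\lambda^{\alpha-1}$.

**Retrieval Dynamics.** For $\beta>0$, the update and its error are

$$\mathcal T_\alpha(x)=\Xi\;\alpha\text{-EntMax}(\beta\,\Xi^{\mathsf T}x),\qquad \varepsilon_\alpha(x)=\|\mathcal T_\alpha(x)-\xi_\mu\|.$$

The dense model is $\mathcal T_1$.

**The Stated Theorem.** Wu et al. (2023, Theorem 3.1) assert that, for all $x\in S_\mu$,

$$\varepsilon_\alpha(x)\le\varepsilon_1(x)\qquad(\alpha\ge1),\tag{A}$$

$$\varepsilon_\alpha(x)\le2m(M-1)\exp\Big\{-\beta\Big(\langle\xi_\mu,x\rangle-\max_{\nu\in[M]}\langle\xi_\mu,\xi_\nu\rangle\Big)\Big\}\qquad(1\le\alpha\le2),\tag{B}$$

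$$\varepsilon_\alpha(x)\le m+\sqrt d\,m\beta\Big[\kappa\Big(\max_{\nu\in[M]}\langle\xi_\nu,x\rangle-[\Xi^{\mathsf T}x]_{(\kappa)}\Big)+\frac1\beta\Big]\qquad(\alpha\ge2).\tag{C}$$

Here the subscript $(k)$ denotes the $k$-th largest entry, and $\kappa=\max\{k:1+kz_{(k)}>\sum_{j\le k}z_{(j)}\}$ for $z=\beta\Xi^{\mathsf T}x$. This $\kappa$ is the support size of the sparsemax of $z$ (Martins and Astudillo, 2016, Proposition 1).

**Remark 2.1 (Conventions).** We read three misprints of the source in the intended way.

- Its variational definition of entmax has the wrong sign on the entropy. We use the closed form (2.1), to which it also refers.
- Its Lemma 3.2 omits the factor $\Xi$, which appears in the proof of that lemma.
- Its definition of $R$ omits the condition that the two indices differ, which appears in Hu et al. (2023).

## 3 Retrieval Error of the Generalized Sparse Hopfield Model

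### 3.1 Counterexamples

We begin with the obstructions, since they determine what a corrected theorem can say.

**Proposition 3.1 (Failure of (A) and (B)).**

1. There are three patterns in $\mathbb R$ and a $\beta>0$ such that $\varepsilon_1(\xi_\mu)=0<\varepsilon_\alpha(\xi_\mu)$ for every $\alpha>1$.
2. For every $\alpha>1$ there are $\beta>0$, $c_\alpha>0$, and triples of equal-norm patterns in $\mathbb R^2$ with $m/R$ arbitrarily large, such that
$$\varepsilon_\alpha(\xi_\mu)\ge c_\alpha\frac mR\,\varepsilon_1(\xi_\mu)>0.$$
3. There are two equal-norm patterns in $\mathbb R^2$, a $\beta>0$, and an interior point of $S_\mu$ at which (B) fails for every $\alpha\in[1,2]$.

*Proof.* Appendix B.1 gives the examples. ∎

Thus (A) fails even when the query is the stored pattern itself.

### 3.2 Comparison of Weights and the Corrected Theorem

The next lemma takes the place of (A).

**Lemma 3.2 (Weight Moves to Higher Scores).** Let $1\le\gamma\le\alpha$, $p=\alpha\text{-EntMax}(z)$ and $q=\gamma\text{-EntMax}(z)$. Let $c\in\mathbb R^M$ satisfy $c_\lambda\le c_\nu$ whenever $z_\lambda>z_\nu$. Then

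$$\langle p,c\rangle\le\langle q,c\rangle.$$

In particular, if $z_\mu$ is a largest score, then $p_\mu\ge q_\mu$.

*Proof.* The argument is in Appendix B.2. ∎

**Theorem 3.3 (Corrected Retrieval Error).** Let $\alpha\ge1$ and $\beta>0$. If all patterns have norm $m$, then for all $x\in S_\mu$ and $1\le\gamma\le\alpha$,

$$\varepsilon_\alpha(x)\le\frac{2m}{R}\,\varepsilon_\gamma(x).\tag{A′}$$

For arbitrary patterns and all $x\in\mathbb R^d$, the inequality in (C) holds, and

$$\varepsilon_\alpha(x)\le2m(M-1)\,e^{-\beta g(x)},\qquad\text{where }\ g(x)=\langle\xi_\mu,x\rangle-\max_{\nu\ne\mu}\langle\xi_\nu,x\rangle.\tag{B′}$$

*Proof.* The argument is in Appendix B.3. ∎

Intuitively, the target competes with the other patterns through their overlaps with the *query*, which is why $g(x)$ appears in (B′). Both changes in (A′) are needed. By Proposition 3.1(1), the hypothesis on the norms cannot be dropped. By Proposition 3.1(2), the factor cannot be $o(m/R)$ for $\gamma=1$ and any fixed $\alpha>1$.

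The right side of (C) is never below the trivial bound $2m$. Lemma 3.2 gives a sparsity-dependent bound that is below it.

**Corollary 3.4 (Sparsity and Noise-Robustness).** Let $\alpha\ge2$. If $g(x)\ge0$, then

$$\varepsilon_\alpha(x)\le2m\Big(1-\frac1\kappa\Big)[1-\beta g(x)]_+.$$

For all $x,\eta\in\mathbb R^d$,

$$\varepsilon_\alpha(x+\eta)\le2m\big[1-\beta g(x)+2m\beta\|\eta\|\big]_+.$$

*Proof.* The argument is in Appendix B.4. ∎

The original comparison survives under a stronger geometric assumption, which covers orthonormal patterns.

**Proposition 3.5 (Equidistant Patterns).** If all patterns have the same norm and all pairwise distances are equal, then (A) holds on $S_\mu$.

*Proof.* The argument is in Appendix B.5. ∎

**Remark 3.6 (Well-Separation).** Put $\Delta_\mu=g(\xi_\mu)$. Since $g$ is $2m$-Lipschitz, $g\ge\Delta_\mu-2mR$ on $S_\mu$. Hence (B′) gives $\mathcal T_\alpha(S_\mu)\subseteq S_\mu$ for every $\alpha\ge1$ whenever

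$$\Delta_\mu\ge\frac1\beta\ln\frac{2m(M-1)}R+2mR.$$

This is the well-separation condition in the capacity argument of Wu et al., with their parameter $\delta$ set to zero.

## 4 Conclusion

Increasing $\alpha$ never reduces the weight of a best-matching pattern, but it can increase the Euclidean retrieval error. The first fact is enough to transfer the dense exponential bound to every $\alpha\ge1$. For patterns of equal norm, the error can grow by a factor of order $m/R$ and no more.

# Supplementary Material

## A Related Works and Limitations

**Dense Retrieval.** The case $\alpha=1$ of (B′) is due to Ramsauer et al. (2021, Lemma A4 and its proof). So is the step that bounds the error by $2m$ times the weight off the target. We reprove both.

**Sparse Retrieval.** For $\alpha=2$, assertions (A) and (C) appear in Hu et al. (2023, Theorem 2.2). Assertion (A) is also quoted in Kim (2026, Theorem 1(i)). The argument for (A) in Wu et al. bounds an expression $\|a-\xi_\mu\|-\|b-\xi_\mu\|$ by $\|a\|-\|b\|$, which is not a valid inequality. Kim and Sim (2025, Theorem 2) give an analogue of (C) for $1<\alpha\le2$, again with an additive term $m$.

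**Exact Retrieval.** The closest positive result is that of Santos et al. (2024, Proposition 2; see also 2025), based on the margins of Blondel et al. (2020). It gives $\varepsilon_\alpha(x)=0$ when $\alpha>1$ and $\beta g(x)\ge1/(\alpha-1)$, so (A) is true in that regime. They also point out that the additive term in the bound of Hu et al. prevents it from certifying exact retrieval. Corollary 3.4 extends their result for $\alpha=2$ to queries below the margin.

**Single Crossing.** Deducing an inequality between expectations from a single sign change of $p-q$ is a classical device; see Karlin and Novikoff (1963). It forms the second half of the proof of Lemma 3.2. We know of no earlier statement of that lemma for entmax, of (A′), or of the counterexamples.

### A.1 Limitations

Theorem 3.3 corrects the stated theorem and does not prove it. Inequality (A′) is weaker than (A), and (B′) has a different exponent from (B). We do not claim that the constant $2$ in (A′) is optimal. Beyond Remark 3.6, we do not verify the memory capacity lemma of Wu et al.

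## B Proofs of Main Text

Whenever a query $x$ is given, $z=\beta\Xi^{\mathsf T}x$ and $p=\alpha\text{-EntMax}(z)$, so that

$$\mathcal T_\alpha(x)-\xi_\mu=\sum_{\nu\ne\mu}p_\nu(\xi_\nu-\xi_\mu).\tag{B.1}$$

### B.1 Proposition 3.1

> In the first two examples, two wrong patterns balance each other under softmax but not under entmax.

*Proof.* Take $\mu=1$. Suppose that $z_2-z_3=\ln k$ with $k>1$, and that $p_2>0$. Then

$$p_2=kp_3\ \text{ if }\alpha=1,\qquad p_2>kp_3\ \text{ if }\alpha>1.\tag{B.2}$$

The first claim is immediate from (2.1). The second is clear if $p_3=0$. Otherwise (2.2) gives $p_3<p_2$ and $\ln k=\int_{p_3}^{p_2}t^{\alpha-2}dt<\ln(p_2/p_3)$.

**Part 1.** Let $(\xi_1,\xi_2,\xi_3)=(1,2,-1)$, $x=1$ and $\beta=\frac13\ln2$. Then $z_2-z_3=\ln2$, and $p_2>0$ because $z_2$ is the largest score. By (B.1), $\mathcal T_\alpha(x)-\xi_1=p_2-2p_3$. By (B.2), this is zero for $\alpha=1$ and positive for $\alpha>1$.

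**Part 2.** Fix $\alpha>1$, and choose $k>1$ so large that $\beta:=2\ln k/(k^2-1)<2/(\alpha-1)$. For $m\ge k$, let

$$x=\xi_1=(m,0),\qquad \xi_2=\Big(m-\tfrac1{2m},\ \sqrt{1-\tfrac1{4m^2}}\Big),\qquad \xi_3=\Big(m-\tfrac{k^2}{2m},\ -k\sqrt{1-\tfrac{k^2}{4m^2}}\Big).$$

All three patterns have norm $m$. Their distances are $\|\xi_2-\xi_1\|=1$, $\|\xi_3-\xi_1\|=k$ and $\|\xi_2-\xi_3\|\ge\frac{\sqrt3}2(1+k)>1$, so $R=\frac12$. The score differences are $z_1-z_2=\beta/2$ and $z_2-z_3=\ln k$. Hence neither the entmax weights nor the softmax weights depend on $m$.

We have $p_2>0$. Otherwise $p=(1,0,0)$, and (2.2) would give $\beta/2\ge1/(\alpha-1)$.

As $m\to\infty$, we have $\xi_2-\xi_1=(0,1)+O(1/m)$ and $\xi_3-\xi_1=(0,-k)+O(1/m)$. So (B.1) and (B.2) give

$$\varepsilon_1(x)=O(1/m),\qquad\varepsilon_\alpha(x)\to p_2-kp_3>0.$$

Also $\varepsilon_1(x)>0$, since $\xi_2-\xi_1$ and $\xi_3-\xi_1$ both have negative first coordinate. As $m/R=2m$, the claim holds for all large $m$.

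For a numerical instance, $\alpha=k=2$ and $m=10$ give $\varepsilon_2(x)\approx0.384$ and $\varepsilon_1(x)\approx0.054$.

**Part 3.** Let $\xi_1=(64,1)$, $\xi_2=(64,-1)$, $x=(64.5,1)$ and $\beta=\frac14$. Then $\|x-\xi_1\|=\frac12<R=1$ and $z_1-z_2=\frac12$. For $1\le\alpha\le2$ we have $t^{\alpha-2}\ge1$ on $(0,1]$, so (2.2) gives $p_1-p_2\le\frac12$. Therefore $\varepsilon_\alpha(x)=2p_2\ge\frac12$.

On the other hand, $\langle\xi_1,x\rangle=4129$ and $\max_\nu\langle\xi_1,\xi_\nu\rangle=4097$. The right side of (B) is thus $2\sqrt{4097}\,e^{-8}<0.05$. Restricting the maximum in (B) to $\nu\ne\mu$ would only make it smaller. ∎

### B.2 Lemma 3.2

> Every index that gains weight has a higher score than every index that loses weight.

*Proof.* Assume $p\ne q$, and take any $\lambda,\nu$ with $p_\lambda>q_\lambda$ and $p_\nu<q_\nu$. Since $q_\nu>0$ and $p_\lambda>0$, (2.2) gives

$$\int_{q_\lambda}^{q_\nu}t^{\gamma-2}\,dt\ \le\ z_\nu-z_\lambda\ \le\ \int_{p_\lambda}^{p_\nu}t^{\alpha-2}\,dt.$$

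If $z_\nu\ge z_\lambda$, then $q_\lambda<p_\lambda\le p_\nu<q_\nu\le1$. The left integral is then over a strictly larger interval, and $t^{\gamma-2}\ge t^{\alpha-2}>0$ on $(0,1]$. This contradicts the display. Hence $z_\lambda>z_\nu$, and so $c_\lambda\le c_\nu$.

Let $\theta=\max\{c_\lambda:p_\lambda>q_\lambda\}$. Every term of

$$\langle p-q,c\rangle=\sum_\nu(p_\nu-q_\nu)(c_\nu-\theta)$$

is then nonpositive. For the last assertion, take $c=-e_\mu$. ∎

### B.3 Theorem 3.3

> The triangle inequality gives (C). One use of Lemma 3.2 gives each of (B′) and (A′).

*Proof.* Put $\ell_\nu=\|\xi_\nu-\xi_\mu\|$. By (B.1),

$$\varepsilon_\alpha(x)\le\langle p,\ell\rangle\le2m(1-p_\mu)\le2m.\tag{B.3}$$

**For (C).** The difference multiplied by $\kappa$ is nonnegative. So the right side is at least $m+\sqrt d\,m\ge2m$.

**For (B′).** If $g(x)\le0$, the right side is at least $2m$. Otherwise $z_\mu$ is the largest score, and Lemma 3.2 with $\gamma=1$ gives

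$$1-p_\mu\le1-q_\mu=q_\mu\sum_{\nu\ne\mu}e^{z_\nu-z_\mu}\le(M-1)e^{-\beta g(x)}.$$

Now apply (B.3).

**For (A′).** Let $q=\gamma\text{-EntMax}(z)$. Put $c_\mu=0$ and $c_\nu=\|\xi_\nu-x\|+R$ for $\nu\ne\mu$. Because the norms are equal, a higher score means a smaller distance to $x$. Because $x\in S_\mu$, no pattern is closer to $x$ than $\xi_\mu$. So $c$ satisfies the hypothesis of Lemma 3.2.

For $\nu\ne\mu$, the triangle inequality and $\ell_\nu\ge2R$ give $\ell_\nu\le c_\nu\le\ell_\nu+2R\le\ell_\nu^2/R$. Equal norms also give $\ell_\nu^2=2\langle\xi_\mu,\xi_\mu-\xi_\nu\rangle$. Therefore

$$\varepsilon_\alpha(x)\le\langle p,c\rangle\le\langle q,c\rangle\le\frac1R\sum_\nu q_\nu\ell_\nu^2=\frac2R\big\langle\xi_\mu,\ \xi_\mu-\mathcal T_\gamma(x)\big\rangle\le\frac{2m}R\,\varepsilon_\gamma(x).\qquad∎$$

### B.4 Corollary 3.4

*Proof.* Suppose $g(x)\ge0$, and let $q=2\text{-EntMax}(z)$. Its support has size $\kappa$ and contains $\mu$. Every other index $\nu$ in the support satisfies $q_\nu=q_\mu-(z_\mu-z_\nu)\le q_\mu-\beta g(x)$. Summing over the support gives $1\le\kappa q_\mu-(\kappa-1)\beta g(x)$. By Lemma 3.2,

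$$1-p_\mu\le1-q_\mu\le\Big(1-\frac1\kappa\Big)\big(1-\beta g(x)\big),$$

and (B.3) gives the first bound.

It follows that $\varepsilon_\alpha(y)\le2m[1-\beta g(y)]_+$ for every $y$, since for $g(y)<0$ the right side exceeds $2m$. Apply this at $y=x+\eta$, using $g(x+\eta)\ge g(x)-2m\|\eta\|$. ∎

### B.5 Proposition 3.5

> The softmax weights arise from the entmax weights by mixing in wrong patterns only.

*Proof.* Let $q=1\text{-EntMax}(z)$. The Gram matrix of the patterns is $2R^2I+(m^2-2R^2)\mathbf 1\mathbf 1^{\mathsf T}$. Hence

$$\varepsilon_\alpha(x)=\sqrt2R\,\|p-e_\mu\|,\qquad \varepsilon_1(x)=\sqrt2R\,\|q-e_\mu\|.$$

As in the proof of (A′), $z_\mu$ is a largest score. Thus $p_\mu=\max_\nu p_\nu\ge\|p\|^2$. Whenever $p_\nu>0$, (2.2) gives

$$\ln\frac{q_\mu}{q_\nu}=z_\mu-z_\nu=\int_{p_\nu}^{p_\mu}t^{\alpha-2}\,dt\le\ln\frac{p_\mu}{p_\nu}.$$

So $w=q-(q_\mu/p_\mu)\,p$ has nonnegative entries, with $w_\mu=0$ and $\sum_\nu w_\nu=1-q_\mu/p_\mu$. It follows that $q-p=\sum_{\nu\ne\mu}w_\nu(e_\nu-p)$, and

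$$\langle p-e_\mu,\ q-p\rangle=\sum_{\nu\ne\mu}w_\nu\big(p_\nu+p_\mu-\|p\|^2\big)\ge0.$$

Expanding $\|(p-e_\mu)+(q-p)\|^2$ now gives $\|q-e_\mu\|\ge\|p-e_\mu\|$. ∎
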